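# SHAP Scores Beyond Read-Once: Lower Bounds for Every Shape of Decision Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP scores are tractable for decision trees, which may retest features but share no nodes, and for read-once decision graphs, which share nodes but retest no feature. This paper studies decision graphs that do both, under the requirement that every path be consistent. Fix any *shape*, i.e. the branching structure that remains when early exits to class 0 are ignored, and let $P$ be its number of paths. Unfolding the graph gives the SHAP scores in time $P$ times a polynomial.

We prove that every shape carries a consistent graph of polynomial size, with three-valued features, for which every d-DNNF has at least $P$ gates. We also prove conditional time bounds for every explicit family of shapes with superpolynomially many paths. Under the Exponential Time Hypothesis, three-valued features require time $P^{\Omega(1)}$. Under its strong version, the exponent of $P$ tends to 1 as the domains grow. These bounds extend to non-explicit families if the hypotheses hold non-uniformly at all large input sizes.

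## 1 Introduction

The cost of computing exact SHAP scores [Lundberg and Lee, 2017] depends on how the classifier is represented. It is polynomial for decision trees and for deterministic decomposable negation normal forms (d-DNNFs) [Van den Broeck *et al.*, 2022; Arenas *et al.*, 2023]. Huang and Marques-Silva [2024] showed that it is #P-hard for voting tree ensembles. They also extended the d-DNNF algorithm to multi-valued classes, covering read-once multi-valued trees, and closed by asking about trees that are not read-once.

A tree remains tractable without the read-once condition for a simple reason: it has few paths, and these can be treated one at a time. This paper asks whether the condition can be dropped for any structure beyond trees.

Unrestricted decision graphs are already hard because of inconsistent paths, so we consider only graphs in which every path is followed by some input. For these graphs, deciding whether a class is ever predicted is a reachability test, and a subset-minimal abductive or contrastive explanation can be found in polynomial time [Huang *et al.*, 2021]. With binary features they are read-once. With multi-valued features they may compare one feature against several thresholds.

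Our lower bounds apply to *every* shape $G$, where $P$ denotes the number of paths of $G$. Each is a worst-case bound over the consistent graphs of that shape.

1. With three-valued features, compilation into d-DNNF can require $P$ gates. This is unconditional (Proposition 2).
2. With three-valued features, SHAP scores can count the models of any 3-CNF formula with up to $(\log_5 P)/7$ clauses (Proposition 4).
3. With larger domains of constant size, they can count the models of any $k$-CNF formula with almost $\log_2 P$ variables (Proposition 5).

Under the non-uniform hypotheses of Section 2, a family of shapes is therefore tractable exactly when its members have polynomially many paths. For every other family, the linear dependence on $P$ cannot be improved by a fixed power for all domain sizes (Proposition 6). The last statement needs more than three values per feature, since time $P^{0.8}$ times a polynomial suffices for three (Proposition 7).

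Sections 2 and 3 give notation and earlier work, and Section 4 defines shapes. The lower bounds are in Section 5, and the algorithms for small domains are in Section 6.

## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,m\}$, each with the ordered domain $\{0,\dots,q-1\}$. A classifier $\kappa$ maps points to $\{0,1\}$. Logarithms are binary unless a base is shown.

**SHAP scores.** Given a point $\mathbf v$, let $\phi(\mathcal S)$ be the average of $\kappa$ over the points that agree with $\mathbf v$ on $\mathcal S\subseteq\mathcal F$. The SHAP score of feature $i$ is

$$\mathsf{Sc}(i)=\sum_{\mathcal S\subseteq\mathcal F\setminus\{i\}}\frac{|\mathcal S|!\,(m-|\mathcal S|-1)!}{m!}\bigl(\phi(\mathcal S\cup\{i\})-\phi(\mathcal S)\bigr).$$

SHAP_Scores is the problem of computing all $m$ scores. They determine the average prediction through the efficiency identity

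$$\phi(\emptyset)=\kappa(\mathbf v)-\sum\nolimits_i\mathsf{Sc}(i).\tag{1}$$

**DNNFs.** A DNNF is a circuit with $\vee$-gates and binary $\wedge$-gates, whose leaves are constants or literals $x_i\in E$. The two subcircuits of each $\wedge$-gate must mention disjoint sets of features. It is a d-DNNF if the inputs of each $\vee$-gate are mutually exclusive.

A *proof tree* for a point starts at the output, keeps one input of each $\vee$-gate and both inputs of each $\wedge$-gate, and ends in leaves that the point satisfies. Each feature occurs in at most one of its leaves.

An $\wedge$-gate $g$ divides $\mathcal F$ into three *parts*: the features of its first subcircuit, those of its second, and the rest. In a proof tree through $g$, the leaves below the first input, below the second input, and elsewhere mention only features of the respective part. These three pieces can thus be exchanged between proof trees, which gives the following standard fact [Bova *et al.*, 2016].

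> **Mixing property.** If $\mathbf x$ and $\mathbf x'$ have proof trees through $g$, then the DNNF accepts every point that agrees, on each part of $g$, with $\mathbf x$ or with $\mathbf x'$.

**Hypotheses.** We use two hypotheses [Impagliazzo and Paturi, 2001; Impagliazzo *et al.*, 2001].

- *ETH:* for some $\varepsilon_0>0$, 3-SAT with $c$ clauses cannot be solved in time $O(2^{\varepsilon_0c})$. By the sparsification lemma, this is equivalent to the usual formulation.
- *SETH:* for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $f$ variables cannot be solved in time $O(2^{(1-\varepsilon)f})$.

The *robust* form of either hypothesis also excludes algorithms that succeed only for infinitely many values of $c$ (or $f$), and that receive $2^{o(c)}$ (or $2^{o(f)}$) bits of advice. We need the robust forms only for families of shapes that are sparse or hard to generate.

## 3 Earlier Complexity Results

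**Tractable cases.** Polynomial-time algorithms exist for d-DNNFs over discrete features [Arenas *et al.*, 2023], for their linear combinations [Huang and Marques-Silva, 2024], and for tensor trains [Marzouk *et al.*, 2025]. Trees with repeated tests are covered by Van den Broeck *et al.* [2022], and more efficiently by Yu *et al.* [2022].

Graphs that retest features arise when forests are compiled. Gossen and Steffen [2023] build ordered diagrams over threshold tests and prune inconsistent paths. Ji and Darwiche [2026] impose a different restriction, the weak test-once property, about which we make no claim.

**Intractable cases.** Besides being #P-hard, SHAP scores of voting ensembles are #W[1]-hard in the number of trees [Bassan *et al.*, 2025]. Satisfiability is NP-complete for read-twice branching programs [Wegener, 2000], so by (1) their SHAP scores are hard as well. That argument relies on inconsistent paths, and it lets the reduction choose the graph. We know of no earlier lower bound on SHAP scores for consistent graphs or for a prescribed shape.

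**Related techniques.** Lower bounds for every prescribed structure are modeled on those for constraint satisfaction [Marx, 2010] and for compiling formulas of large treewidth [Amarilli *et al.*, 2020]. Our intermediate problem is a counting version of paths with forbidden pairs [Gabow *et al.*, 1976], and we use Valiant's [1979] interpolation method. The encoding in Proposition 5 follows the idea of coding for constrained channels [Adler *et al.*, 1983]. The rank in Proposition 4 refines the rank of Ehrenfeucht and Haussler [1989].

## 4 Decision Graphs & Their Shapes

**Decision graphs.** A decision graph (DG) is a rooted directed acyclic graph with one terminal node per class. Every other node has a test $x_i\ge\theta$ and one outgoing edge for each outcome. A DG is *consistent* if each path from the root to a terminal is followed by some point. We write poly for a polynomial in the size of the DG, $m$ and $q$.

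**Definition 1.** *A* shape *is a directed acyclic multigraph $G$ with one source $s$ and one sink $t\ne s$, in which every vertex other than $t$ has two outgoing edges. To obtain the shape of a DG, delete the nodes that cannot reach class 1. Then repeatedly contract any edge that is the only one leaving its tail.*

We exclude the trivial DGs with fewer than two paths to class 1. Let $n$ be the number of edges of $G$, let $p(v)$ be the number of paths from $v$ to $t$, and let $P=p(s)\le 2^{n/2}$. Unless stated otherwise, a path of $G$ runs from $s$ to $t$. We fix an order of the edges that increases along every path.

A *guard* is a node that continues if a literal holds and exits to class 0 otherwise. Placing a test at each vertex $v\ne t$, class 1 at $t$, and chains of guards on the edges gives a DG of shape $G$. Some allowance for guards is needed in a bound for all shapes: if every input passed through one node, everything above that node would be irrelevant.

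**Example 1.** *Let $q=3$, and let the root test $x_1\ge1$. Its true branch passes the guard $x_2\ge1$. The two branches then meet at the guard $x_2\le1$, which leads to class 1. This DG is consistent, and its shape is a pair of parallel edges. The last guard is passed with probability $1/2$ after one branch and $2/3$ after the other. Hence one probability per node does not suffice to compute $\phi(\emptyset)$.*

The baseline for this paper is the folklore method of unfolding.

**Proposition 1.** *Any DG has a d-DNNF with at most $mP$ $\wedge$-gates, and its SHAP scores can be computed in time $P\cdot\mathrm{poly}$.*

*Proof.* On each path to class 1, intersect the tests of each feature to obtain a conjunction of at most $m$ literals. These conjunctions are mutually exclusive, and $\kappa$ is their sum. Each is a d-DNNF, so its scores take polynomial time. By linearity, the scores can be added. □

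## 5 Lower Bounds for Every Shape

### 5.1 Compilation Needs One Gate per Path

**Proposition 2.** *For every shape $G$ there is a consistent DG of shape $G$, with $q=3$ and $O(n^3)$ nodes, such that every DNNF for its classifier has at least $P$ $\wedge$-gates. Each feature occurs in at most two nodes of the DG.*

*Proof.* Let every vertex other than $t$ test $x\ge 1$ on a feature of its own. Put $r=24n$. For every pair of edges $e\le e'$, create $r$ features. For each such feature $z$, place the guard $z\ge1$ on $e$ and the guard $z\le1$ on $e'$. After one of these guards is passed, both outcomes of the other remain possible, so the DG is consistent.

Suppose that a DNNF for this classifier has fewer than $P$ $\wedge$-gates. Call a set of features *$e$-rich* if at least $r/4$ of its members have a guard on $e$.

*Step 1: a point for each path.* For every path $\pi$, choose $\mathbf x^\pi$ uniformly among the points that follow $\pi$ to class 1. Its coordinates are independent. If $e\notin\pi$, then each feature with a guard on $e$ fails that guard with probability at least $1/3$.

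There are at most $3P$ parts of gates, $P$ paths and $n$ edges, and $3nP^2(2/3)^{6n}<1$. By the union bound, we can fix the points so that:

> ($*$) If $e\notin\pi$ and $X$ is an $e$-rich part of a gate, then $\mathbf x^\pi$ fails a guard of $e$ on some feature in $X$.

*Step 2: a gate for each path.* Fix $\pi$ and a proof tree for $\mathbf x^\pi$, and contract its $\vee$-gates. Call a feature *inner* if both its guards lie on $\pi$. Changing an inner feature of $\mathbf x^\pi$ to 0 changes the class, so every inner feature occurs at a leaf.

For $e\in\pi$, let $T_e$ be the set of internal nodes whose removal leaves at least two components with $e$-rich sets of inner features.

The set $T_e$ is connected. Indeed, let $h$ lie strictly between $g,g'\in T_e$. Each of $g$ and $g'$ has an $e$-rich component that does not contain $h$, and these two components lie on different sides of $h$.

Any two sets $T_e,T_{e'}$, with $e=e'$ allowed, intersect. Consider the $r$ features created for this pair, and take a lowest node with more than $r/2$ of them below it. Each of its at most three components contains at most $r/2$ of them. Hence two components contain at least $r/4$, and the node belongs to $T_e\cap T_{e'}$.

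Pairwise intersecting subtrees of a tree have a common node. So the proof tree contains an $\wedge$-gate $g_\pi$ that has at least two $e$-rich parts for every $e\in\pi$.

*Step 3: the gates are distinct.* Suppose that $g_\pi=g_{\pi'}$ with $\pi\ne\pi'$. Let $e\in\pi$ and $e'\in\pi'$ be the edges at which the paths first diverge. Choose two different parts $X,X'$ of this gate such that $X$ is $e$-rich and $X'$ is $e'$-rich. Let $\mathbf x$ equal $\mathbf x^{\pi'}$ on $X$ and $\mathbf x^\pi$ elsewhere. By the mixing property, the DNNF accepts $\mathbf x$.

By ($*$), $\mathbf x$ fails a guard of $e$ and a guard of $e'$. For any edge $e''\notin\pi\cup\pi'$, one of the three parts is $e''$-rich, so $\mathbf x$ also fails a guard of $e''$. Thus $\mathbf x$ can neither leave the common prefix of $\pi$ and $\pi'$ nor continue beyond it. Its class is 0, a contradiction.

The $P$ gates $g_\pi$ are therefore distinct, contrary to the assumption. □

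### 5.2 SHAP Scores Count Paths

The remaining bounds concern arbitrary algorithms, and they share one reduction.

**Proposition 3.** *For each fixed $w\ge2$ there is a domain size $q_w$, with $q_2=3$, for which the following holds. Let $G$ be a shape, and let $\mathcal B$ be a list of nonempty sets of at most $w$ edges, with repetitions allowed. For every $j$, the number of paths containing exactly $j$ entries of $\mathcal B$ can be computed in polynomial time, given an oracle for SHAP_Scores on consistent DGs of shape $G$ with $q=q_w$.*

*Proof.* We first give all paths the same probability. Number the vertices $0,\dots,\nu$ topologically, and let each vertex other than $t$ test $x\ge1$ on a fresh feature. To each edge $(u,v)$, add guards on fresh features so that, counting its branching outcome, it requires $v-u$ literals $x\ge1$ and $v-u$ literals $x=0$. Every path now has probability $\gamma^\nu$, where $\gamma=(q-1)/q^2$.

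Next we add gadgets, each with its own feature $z$. Let $W(\pi)$ be the probability of passing all the gadget guards on $\pi$.

*Case $w=2$.* For an entry $\{e,e'\}$, with $e=e'$ for a singleton, place $z\ge1$ on $e$ and $z\le1$ on $e'$. Then $W(\pi)=(2/3)^a(1/3)^j$, where $j$ counts the entries contained in $\pi$, and $a$ counts the other entries that meet $\pi$. So $W(\pi)$ determines $j$.

*Case $w>2$.* Let $q>\alpha_1>\dots>\alpha_w>\beta_1>\dots>\beta_w$ be the first $2w+1$ primes. Create a gadget for each entry $B$ and each nonempty subset $S=\{e_1<e_2<\cdots\}$ of $B$. Its guard on $e_i$ is $z\ge q-\alpha_i$ if $|S|$ is odd, and $z\ge q-\beta_i$ if $|S|$ is even. The thresholds increase strictly along paths, which preserves consistency.

This gadget contributes a factor 1 if $\pi$ avoids $S$. Otherwise it contributes $\alpha_i/q$ or $\beta_i/q$, where $e_i$ is the last edge of $S$ on $\pi$. Hence

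$$W(\pi)=\prod\nolimits_i(\alpha_i/q)^{a_i}(\beta_i/q)^{b_i},$$

and unique factorization recovers the exponents. By inclusion–exclusion,

$$\sum_i(a_i-b_i)=\sum_{B\in\mathcal B}\ \sum_{S\subseteq B}(-1)^{|S|+1}[S\cap\pi\ne\emptyset]=\sum_{B\in\mathcal B}[B\subseteq\pi].$$

So $W(\pi)$ again determines $j$.

In both cases the exponents are at most $2^w|\mathcal B|$. Thus $W(\pi)$ belongs to a known set of $T$ positive rationals, where $T$ and their bit lengths are polynomial. With $r$ independent copies of every gadget, the DG is consistent, has shape $G$, and satisfies

$$\phi(\emptyset)=\gamma^\nu\sum\nolimits_\pi W(\pi)^r.$$

The oracle and (1) give these values for $r=0,\dots,T-1$. Solving the resulting Vandermonde system gives the number of paths with each value of $W$. □

No test occurs at two nodes of these DGs. They are therefore also ordered diagrams over threshold tests.

### 5.3 Three-Valued Features

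For $q=3$, Proposition 3 constrains only pairs of edges. We must therefore store $\Omega(\log P)$ free bits in a path of an arbitrary shape, in such a way that they can be read from single edges.

**Proposition 4.** *Given a shape $G$ and a 3-CNF formula with $c\le(\log_5P)/7$ clauses, the models of the formula can be counted in polynomial time with an oracle for SHAP_Scores on consistent DGs of shape $G$ with $q=3$.*

*Proof. Step 1: ranks.* Set $\rho(t)=0$ and process the other vertices in reverse topological order. At a vertex $u$, let the heads of the two outgoing edges have ranks $a\ge b$. Call the first edge *main* and the second a *side edge of type $(a,b)$*, breaking ties arbitrarily. The *main path* of $u$ follows main edges from $u$ to $t$.

The *index* of the side edge of $u$ is the number of side edges of the same type that leave the main path after $u$. If this index is $2^{a-b}-1$, call $u$ a *step* and set $\rho(u)=a+1$. Otherwise set $\rho(u)=a$.

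Ranks never increase along an edge. Along a main path they decrease exactly at the steps, by one each time. The side edges of type $(a,b)$ on a main path have indices $0,1,\dots$, counted from the sink. There are at most $2^{a-b}$ of them, because the one with index $2^{a-b}-1$ raises the rank above $a$.

*Step 2: $p(v)\le5^{\rho(v)}$.* We use induction on the rank. Only $t$ has rank 0. Let $\rho(v)=a\ge1$, and follow the main path of $v$ to its step of rank $a$. Before that step, at most $2^{a-b}-1$ side edges lead to vertices of rank $b$, for each $b\le a$. Both children of the step have rank below $a$. Hence

$$p(v)\le2\cdot5^{a-1}+\sum_{j\ge1}(2^j-1)5^{a-j}=\tfrac{49}{60}\,5^a.$$

In particular, $\rho(s)\ge\log_5P\ge7c$.

*Step 3: encoding subsets.* Label a side edge $e$ of type $(a,b)$ and index $i$ with

$$L(e)=\{a+1\}\cup\bigl(\text{subset number } i \text{ of }\{b+1,\dots,a\}\bigr),$$

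where subsets are numbered from 0. Forbid the following pairs:

- (A) a side edge of type $(a,b)$ and a later side edge of type $(a',b')$ with $a'\ge b$;
- (B) the main edge of a step whose side edge has type $(a,b)$, and a side edge of type $(a,b')$ with $b'\ne b$.

A path from $v$ to $t$ is *regular* if it contains no forbidden pair and each of its side edges has a type $(a,b)$ with $a<\rho(v)$. We claim that the labels on a regular path are disjoint, and that taking their union is a bijection from the regular paths from $v$ to the subsets of $\{1,\dots,\rho(v)\}$.

We use induction on $\rho(v)$. The main path corresponds to $\emptyset$. Fix $a<\rho(v)$. The main path has exactly one step of rank $a+1$; let its side edge have type $(a,b)$. The main path then carries all $2^{a-b}$ indices of this type.

Suppose that the first side edge $e$ of a regular path has type $(a,b')$. It leaves at that step or after it, so $b'=b$, using (B) in the latter case. By (A), the rest of the path is a regular path from the head of $e$, which has rank $b$.

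Conversely, follow the main path to any of these $2^{a-b}$ edges $e$, take $e$, and append any regular path from its head. Condition (A) holds. The side edges and steps of the appended path have types whose first entry is below $b\le a$. For $e$ and the steps before it, the first entry is at least $a$, and the only step with first entry $a$ has type $(a,b)$. So (B) holds too.

The labels $L(e)$ range over the subsets of $\{b+1,\dots,a+1\}$ that contain $a+1$. By induction, the appended paths range over the subsets of $\{1,\dots,b\}$. Together they give each set with maximum $a+1$ exactly once, which proves the claim.

*Step 4: encoding the formula.* We may assume that every variable occurs in a clause. Create an *item* for each clause and each satisfying assignment of its variables. There are at most $7c$ items, so we can identify them with numbers in $\{1,\dots,\rho(s)\}$. Two items *conflict* if they disagree on a variable. Models correspond bijectively to conflict-free sets of $c$ items.

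Form $\mathcal B$ from $c+1$ copies of each of the following:

- the pairs (A) and (B);
- the singletons of side edges of type $(a,b)$ with $a\ge\rho(s)$;
- the sets of one or two side edges whose labels together contain a conflict, or a number that is not an item.

Add $|L(e)|$ copies of $\{e\}$ for every side edge $e$. A path contains exactly $c$ entries if and only if it is regular and encodes a conflict-free set of $c$ items. Proposition 3, with $w=2$, counts these paths. □

**Example 2.** *Take a chain of seven vertices followed by $t$, and give each of the seven a second edge to $t$, so that $P=8$. Counted from the sink, the first, third and seventh vertices are steps. The side edges receive the labels $\{1\}$, then $\{2\}$ and $\{1,2\}$, and then the four sets with maximum 3. The eight paths encode all subsets of $\{1,2,3\}$.*

### 5.4 Larger Domains

When a bit may be read from a constant number of edges, almost all of $\log P$ can be used.

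**Proposition 5.** *For all fixed integers $k,d\ge2$ there is a $q$ for which the following holds. Given a shape $G$ and a $k$-CNF formula with at most $(1-1/d)\log P-2$ variables, the models of the formula can be counted in polynomial time with an oracle for SHAP_Scores on consistent DGs of shape $G$ with domain size $q$.*

*Proof.* Define

$$j(v)=\lfloor\log p(v)\rfloor,\qquad h(v)=\lceil j(v)/d\rceil,\qquad \lambda(v)=j(v)-h(v).$$

All three are nonnegative and never increase along an edge, and $h$ vanishes only at $t$. Also $\lambda(s)\ge(1-1/d)\log P-2$. After adding unused variables, which multiplies the count by a known factor, we may assume that the variables are $y_1,\dots,y_{\lambda(s)}$.

An edge is *descending* if it lowers $h$. A *block* is a subpath whose last edge is its only descending edge. Every path to $t$ splits uniquely into blocks.

*Step 1: encoding assignments.* Fix $v\ne t$. If a block from $v$ ends at $u$, then $h(u)\le h(v)-1$, and so $2^{\lambda(u)}\ge p(u)2^{-h(v)}$. Summing over the blocks from $v$ gives

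$$\sum 2^{\lambda(u)}\ \ge\ p(v)2^{-h(v)}\ \ge\ 2^{\lambda(v)}.$$

The terms are powers of two not exceeding $2^{\lambda(v)}$. In decreasing order, some initial segment of them therefore sums to exactly $2^{\lambda(v)}$. *Select* the corresponding blocks.

The lengths $\lambda(v)-\lambda(u)$ satisfy Kraft's equality, so the selected blocks can be given the words of a complete binary prefix code with these lengths. (A code consisting of the empty word is allowed.) Read the word of a block as an assignment to $y_{\lambda(v)},\dots,y_{\lambda(u)+1}$. By induction from $t$, the paths from $v$ made of selected blocks correspond bijectively to the assignments to $y_1,\dots,y_{\lambda(v)}$.

*Step 2: recognizing blocks.* Let a block start at $v$, and let its last edge have tail $u'$. Since $h(u')=h(v)$, the number of paths from $v$ to $u'$ is at most $p(v)/p(u')<2^d$. In particular, there are polynomially many blocks, and they can be listed efficiently.

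For each path from $v$ to $u'$ other than the one used by the block, pick an edge of the block, before $u'$, that this path avoids. A *signature* of the block consists of these edges, the last edge of the block, and, if $v\ne s$, one descending edge entering $v$. It has at most $2^d$ edges. A path of $G$ contains some signature of a block exactly when that block occurs in its decomposition.

*Step 3: encoding the formula.* Put all signatures of unselected blocks into $\mathcal B$. For each clause, also include every union obtained by choosing, for each of its literals, a signature of a selected block that falsifies that literal. The list has polynomial length, and its entries have at most $k2^d$ edges.

The paths containing no entry correspond bijectively to the models. Proposition 3, with $w=k2^d$, counts them. □

### 5.5 Classifying the Families of Shapes

A family $\mathcal G$ of shapes has *few paths* if $P\le n^{O(1)}$ throughout $\mathcal G$. A family without this property is *explicit* if some algorithm, given $N$, outputs in time $2^{o(N)}$ a member with $N\le\log P\le N+o(N)$.

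**Proposition 6.** *If $\mathcal G$ has few paths, then SHAP_Scores takes polynomial time on DGs with shapes in $\mathcal G$. Otherwise, the following hold for consistent DGs with shapes in $\mathcal G$.*

1. *Under robust ETH, there is a $\delta>0$, independent of $\mathcal G$, such that no algorithm takes time $P^{\delta}\cdot\mathrm{poly}$ for $q=3$.*
2. *Under robust SETH, for every $\varepsilon\in(0,1)$ there is a $q$, independent of $\mathcal G$, such that no algorithm takes time $P^{1-\varepsilon}\cdot\mathrm{poly}$ for that $q$.*
3. *If $\mathcal G$ is explicit, then ordinary ETH and SETH suffice in 1 and 2.*
4. *If a member with $P\ge2^N$ can be produced in time polynomial in $N$, then SHAP_Scores is #P-hard under Turing reductions for $q=3$.*

*Proof.* The tractable case is Proposition 1. Otherwise, $\mathcal G$ contains an infinite sequence of shapes with $n=P^{o(1)}$.

1. Use each such shape as advice for formulas with $c=\lfloor(\log_5P)/7\rfloor$ clauses. Then $P=O(2^{17c})$. By Proposition 4, the supposed algorithm solves 3-SAT at these sizes in time $2^{(17\delta+o(1))c}$. Take $\delta=\varepsilon_0/18$.
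2. Let $d=\lceil2/\varepsilon\rceil$, let $k$ be given by the hypothesis for $\varepsilon/3$, and take $q$ from Proposition 5. Use each shape as advice for $f=\lfloor(1-1/d)\log P\rfloor-2$ variables. Since $1-\varepsilon\le(1-1/d)(1-\varepsilon/2)$, the supposed algorithm solves $k$-SAT at these sizes in time $2^{(1-\varepsilon/2+o(1))f}$, a contradiction.
3. Generate the shape instead of receiving it as advice, with $N=17c$ or $N=\lceil(f+2)/(1-1/d)\rceil$. The same estimates then hold at every size.
4. Apply Proposition 4, with $N=17c$, to the problem of counting the models of a 3-CNF formula. □

## 6 Faster Cases for Small Domains

This section shows that $q=3$ cannot be lowered in Proposition 6(1), and that it does not suffice in Proposition 6(2). The second algorithm adapts the three-way splitting method of Williams [2005].

**Proposition 7.** *On consistent DGs, SHAP_Scores takes polynomial time if $q=2$, and time $P^{0.8}\cdot\mathrm{poly}$ if $q=3$.*

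*Proof.* By consistency, every test strictly shrinks the set of values that remain possible. So a path tests each feature at most $q-1$ times. For $q=2$ the DG is read-once, and the d-DNNF algorithm applies.

Let $q=3$. Let $F(\tau_1,\dots,\tau_m)$ be the expectation of $\kappa$ when each feature $i$ is independently set to $v_i$ with probability $\tau_i$, and is uniform otherwise. Owen's [1972] formula states that

$$\mathsf{Sc}(i)=\int_0^1\partial_iF(\tau,\dots,\tau)\,d\tau.$$

Since $F$ is multilinear, interpolation recovers each score from $2m$ evaluations at rational points of $[0,1)^m$. At these points, every feature value has positive probability.

To evaluate $F$, let $p(u)$ count the paths from a node $u$ of the DG to class 1. Each path from the root to class 1 has a unique edge $(u,u')$ with $p(u)>P^{2/3}\ge p(u')$. It also has a unique edge $(w,w')$ with $p(w)>P^{1/3}\ge p(w')$.

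Fix these two edges. The paths through them are obtained by independently choosing a segment $A$ from the root to $u$, a segment $B$ from $u'$ to $w$, and a segment $C$ from $w'$ to class 1. If the edges coincide, $B$ is empty. There are at most $P/p(u)$, $p(u')/p(w)$ and $p(w')$ choices respectively (one choice for an empty $B$), and each of these is at most $P^{1/3}$. Attach the fixed edges to adjacent segments, and identify each segment with the event that its literals hold.

No feature is tested in all three segments. Checking one feature at a time gives

$$\Pr[A\wedge B\wedge C]=\frac{\Pr[A\wedge B]}{\Pr[A]}\cdot\frac{\Pr[B\wedge C]}{\Pr[B]}\cdot\frac{\Pr[C\wedge A]}{\Pr[C]},$$

where consistency makes the denominators positive. The sum over $A,B,C$ is thus the trace of a product of three matrices with dimensions at most $P^{1/3}$.

Each feature contributes one of constantly many ratios to an entry, so the entries have a common denominator of polynomial bit length. Matrices of order $N$ can be multiplied with $O(N^{2.38})$ operations [Coppersmith and Winograd, 1990], and $2.38/3<0.8$. Summing over the polynomially many pairs of edges completes the evaluation. □

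For shapes with superpolynomially many paths, the SHAP scores of the DGs in Proposition 2 can therefore be computed in less time than it takes to write down any d-DNNF for them.

## 7 Conclusions

Without the read-once condition, the worst-case cost of a shape is governed by its number of paths, even when all paths are consistent. For compilation into d-DNNF this holds unconditionally. For arbitrary algorithms it holds under exponential time hypotheses, with an exponent that tends to 1 as the domains grow.

Three questions remain. For $q=3$, the optimal exponent is only placed between a positive constant and $0.8$. Proposition 2 does not cover signed linear combinations of d-DNNFs. Finally, our bounds ignore polynomial factors, so they do not determine the best running time for trees themselves.
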